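\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}

\title{Group Privacy Is Nearly Free in High Dimension:\\ Sharp Limits of Sensitivity-Based Private Model Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A worker in federated learning can hide its whole model update, as sign flipping does, or only the small Euclidean shift that one sample can cause, as the Sign-Gaussian mechanism of Zhu and Ling aims to do. The second requirement looks much cheaper. We show that in high dimension it nearly implies the first. Take any mechanism that is $(\epsilon,\delta)$-differentially private at sensitivity $\Delta$ on a sphere of diameter $\kappa\Delta$ in $\mathbb{R}^d$, where $\kappa\ge\sqrt2$. After a public random rotation, it is $(\epsilon,\delta')$-private for \emph{all} pairs of points on the sphere, with the same $\epsilon$ and with
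\[
\delta'=\big(1-\kappa^{-2}(1-\delta^{1/n})\big)^{(1+o(1))n},\qquad n=(d-2)/2,
\]
as $d\to\infty$ and $\delta\to0$. A three-level sign mechanism shows that this exponent is exact, and for $\delta=0$ we also find the leading constant. We then prove that the minimax squared error of averaging $K$ updates of norm at most $R$, over all fully interactive protocols, is of order $\min\{R^2,d\sigma^2/K\}$, where $\sigma=\epsilon^{-1}\min\{R,\Delta\sqrt{\ln(1/\delta)},\Delta\sqrt d\}$. Thus, for $\delta=0$, flipping one sign per worker is order-optimal unless $\Delta\ll R/\sqrt d$. An adaptively chosen fraction $\beta$ of Byzantine workers adds an error $\beta^2(\sigma^2+R^2)$, up to a logarithmic factor, so the costs of privacy and robustness multiply.
\end{abstract}

\section{Introduction}

In federated learning, a master node repeatedly averages vectors held by workers. The master may try to infer private data from the uploads, and Byzantine workers may try to spoil the average. Robust stochastic model aggregation (RSA) \cite{li} limits the second threat by letting each worker upload only the signs of the difference between the global model and its local one.

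Zhu and Ling \cite{zhu} added differential privacy (DP) to RSA through two mechanisms. Sign-Flipping is randomized response, and its guarantee does not depend on how far apart two inputs are. Sign-Gaussian adds Gaussian noise before taking signs. Its noise is calibrated to the $\ell_2$ sensitivity $\Delta$ of the model difference, which is small when the step size is small. They state that noise of order $\Delta/\epsilon$ gives $(\epsilon,0)$-DP for suitably bounded inputs, they find Sign-Gaussian the more accurate mechanism, and they bound the learning error by the sum of a privacy term and a Byzantine term. We ask how much \emph{any} mechanism can gain from small sensitivity when $\delta$ is zero or small.

The usual tool for this question is group privacy \cite{dr}. It turns $(\epsilon,\delta)$ at distance $\Delta$ into $(\kappa\epsilon,\kappa e^{\kappa\epsilon}\delta)$ at distance $\kappa\Delta$, which leaves room for a large gain. We show that, after a random rotation, $\epsilon$ need not grow at all. Only $\delta$ changes, to about $\delta^{1/\kappa^2}$ if $\ln(1/\delta)\ll d$, and to about $(1-\kappa^{-2})^{d/2}$ if $\delta=0$. The first law is familiar for Gaussian noise. Here it holds for every mechanism, whether or not it is additive, unbiased or quantized.

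The closest work concerns additive noise. Dong, Su and Zhang \cite{dong} showed that a class of log-concave noises is asymptotically as private as Gaussian noise in most directions. Wei, Bienstock and Polychroniadou \cite{wei} proved that Gaussian noise is asymptotically optimal among additive noises in a high-privacy regime. For local DP, where all pairs of inputs are protected, Duchi and Rogers \cite{duchirogers} proved tight interactive lower bounds for mean estimation. Asi, Feldman and Talwar \cite{asi} identified the best unbiased randomizer, using the rotation that we also use. Combining \cite{duchirogers} with group privacy, in the manner of Steinke and Ullman \cite{su}, gives a lower bound for our problem, but it can be loose by a factor $\sqrt d$. For local DP it is also known that manipulation is amplified by $1/\epsilon$ \cite{csu,asz}. Allouah et al.\ \cite{allouah} study privacy and robustness together under sample-level adjacency.

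For $\delta=0$, the reason for our result is that the log-density of each output varies slowly on the sphere and therefore concentrates. This is a spherical counterpart of the argument that bounds max-information in \cite{dfh}. For $\delta>0$ the log-density need not vary slowly. We prove an isoperimetric inequality that tolerates a few close pairs between two sets, and integrate it over level sets, as in proofs of Cheeger's inequality. This gives three results.
\begin{itemize}
\item Every mechanism calibrated to Euclidean sensitivity becomes a local randomizer on each sphere after a random rotation, with the same $\epsilon$ and an explicit $\delta'$ (Theorem \ref{t1}).
\item A three-level sign mechanism attains the exponent of $\delta'$ for every relative growth of $d$ and $\ln(1/\delta)$ (Theorem \ref{t2}).
\item We determine the order of the minimax aggregation error over fully interactive protocols. With Byzantine workers, the bounds match up to a logarithmic factor in one term (Theorem \ref{t3}).
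\end{itemize}

\section{Problem Formulation}

Worker $k\in\{1,\dots,K\}$ holds $u_k\in\mathbb{R}^d$ with $\|u_k\|\le R$, such as the model difference $x_0-x_k$ in RSA. All norms are Euclidean. A \emph{protocol} has an arbitrary finite number of steps. At each step the public transcript determines who speaks, and a worker may speak many times. A message is drawn from a distribution that depends on the transcript and, for a worker, on its input. This covers private memory, since a worker can resample its coins given its input and the transcript. The output $\hat u$ is a function of the transcript.

The adversary sees the inputs, and sees each message before it is posted. It may take over a worker at any time, and from then on chooses that worker's messages, including a pending one. It takes over a set $\mathcal B$ of at most $b=\beta K$ workers. The others form the regular set $\mathcal R$, whose mean input is $\bar u_{\mathcal R}$. The error $\|\hat u-\bar u_{\mathcal R}\|^2$ is also the squared gradient norm at $\hat u$ of the average regular cost when $f_k(x)=\frac12\|x-u_k\|^2$.

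\subsection{Differential Privacy (DP)}

\begin{definition}\label{def}
A mechanism $\M$ on $\mathcal X\subseteq\mathbb{R}^d$ is \emph{$(\epsilon,\delta)$-DP at sensitivity $\Delta$} if
\[
\Pr[\M(u)\in\mathcal O]\le e^\epsilon\Pr[\M(u')\in\mathcal O]+\delta
\]
for all events $\mathcal O$ and all $u,u'\in\mathcal X$ with $\|u-u'\|\le\Delta$. It is \emph{$(\epsilon,\delta)$-locally private (LDP)} if this holds for all $u,u'\in\mathcal X$.
\end{definition}

A protocol is \emph{private} if its transcript, in the absence of attacks, is $(\epsilon,\delta)$-DP at sensitivity $\Delta$ as a function of each $u_k$, with the other inputs fixed. The minimax error is
\[
\mathcal E=\inf_{\text{private protocols}}\ \sup_{\text{inputs, adversaries}}\E\|\hat u-\bar u_{\mathcal R}\|^2 .
\]
Definition \ref{def} is what an analysis must establish if it uses only the sensitivity of $u_k$, as the Sign-Gaussian analysis in \cite{zhu} does. Our bounds do not cover methods that exploit how $u_k$ is built from individual samples.

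We write $\Sph$ for the unit sphere, $\mu$ for its uniform probability measure, and
\[
n=\frac{d-2}{2},\qquad v(h)=\mu\{u:\langle u,e_1\rangle>h\},\qquad \Lambda=\min\Big\{d,\ln\frac1\delta\Big\},\qquad \sigma=\frac{\min\{R,\Delta\sqrt\Lambda\}}{\epsilon}.
\]
Throughout, $d\ge4$ and $\epsilon>0$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Algorithm Development}

This section describes the rotation and the constructions that attain our bounds.

\subsection{Random Rotation}

Let $O$ be a uniformly random orthogonal matrix. The \emph{rotated version} of $\M$ is
\[
\M^\circ(u)=(O,\M(Ou)).
\]
The matrix is published, so the master loses no information by the change of coordinates.

\subsection{DP Mechanisms}\label{mech}

\subsubsection{Ternary-Sign Mechanism}
For $h\in(0,1)$, let $\chi(x)=\mathrm{sign}(x)\one\{|x|>h\}$. On input $u\in\Sph$, output a point $y\in\Sph$ whose density with respect to $\mu$ is
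\begin{equation}\label{ternary}
\frac{e^{\epsilon\chi(\langle y,u\rangle)}}{Z},\qquad Z=1+v(h)(e^\epsilon+e^{-\epsilon}-2).
\end{equation}
This is a three-level relative of the two-level PrivUnit mechanism \cite{privunit}. It will be our extremal example.

\subsubsection{Unbiased Mechanisms}
For aggregation, worker $k$ sends a vector $Y_k$ with mean $u_k$. We choose among three known mechanisms, according to which term defines $\sigma$.
\begin{itemize}
\item If $\sigma=R/\epsilon$, flip one sign, essentially as in \cite{djw}. Round $u_k$ to $\tilde u=\pm u_k/\|u_k\|$ with probabilities $(1\pm\|u_k\|/R)/2$, using any direction if $u_k=0$. Draw $g\sim\mathcal N(0,I_d)$. Let $\mathrm{Flip}$ keep a sign with probability $\gamma=e^\epsilon/(1+e^\epsilon)$ and reverse it otherwise. Send
\[
Y_k=\frac{R\sqrt{\pi/2}}{2\gamma-1}\,\mathrm{Flip}(\mathrm{sign}\langle g,\tilde u\rangle)\,g .
\]
This is $(\epsilon,0)$-LDP, and takes one bit if $g$ is public.
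\item If $\sigma=\Delta\sqrt{\ln(1/\delta)}/\epsilon$, add Gaussian noise of standard deviation $C\sigma$ to each coordinate \cite{dr}.
\item If $\sigma=\Delta\sqrt d/\epsilon$, add noise with density proportional to $e^{-\epsilon\|x\|/\Delta}$ \cite{ht}.
\end{itemize}

\subsection{Robust Aggregation}\label{agg}

Let $Y'_k$ be the received vectors. Following the resilience principle of \cite{scv}, the master picks a set $H$ of $K-b$ workers that minimizes $\max_{S\subseteq H,\,|S|\le b}\|\sum_{k\in S}Y_k'\|$. It outputs $\hat u=\frac1K\sum_{k\in H}Y'_k$. For $b=0$ this is the plain average. For $b>0$ we make no claim of computational efficiency.

\begin{remark}
The guarantee for Sign-Gaussian in \cite[Theorem 2]{zhu} does not hold as stated in high dimension. Let $\sigma_0$ be the noise level and $\Phi$ the standard normal distribution function. Take $u=0$ and $u'=-(\Delta/\sqrt d)(1,\dots,1)$. Since $\ln\Phi$ is concave, the privacy loss of the all-ones output is
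\[
d\big[\ln\Phi(0)-\ln\Phi\big(-\Delta/(\sigma_0\sqrt d)\big)\big]\ge\sqrt{2d/\pi}\,\Delta/\sigma_0 .
\]
The choice $\sigma_0=5\Delta/\epsilon$ meets the hypotheses there, yet this loss exceeds $\epsilon$ for $d\ge40$. The proof bounds the sum of the coordinates of a shift by $\sqrt2\Delta$, whereas the sum can be $\sqrt d\Delta$. The results below show that changing the mechanism cannot remove this cost.
\end{remark}

\section{Theoretical Analysis}

We first state the privacy results and then the error bounds. The proofs are in the appendices.

\begin{assumption}[Densities]\label{a1}
Mechanisms and messages have jointly measurable densities with respect to $\sigma$-finite measures that do not depend on the private inputs.
\end{assumption}

\begin{assumption}[Parameter Range]\label{a2}
We have $\epsilon\le1$, $0\le\delta\le\epsilon^4/d^2$, $\beta\le1/3$ and $d\ge d_0$, where $d_0$ is a sufficiently large absolute constant.
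\end{assumption}

Assumption \ref{a1} is in force throughout. It holds for all digital messages, with or without public randomness. Assumption \ref{a2} is needed only for Theorem \ref{t3}.

\subsection{DP Guarantee}

\begin{theorem}[From Sensitivity to Local Privacy]\label{t1}
Let $\M$ be $(\epsilon,\delta)$-DP at sensitivity $\Delta$ on the sphere $R\Sph$, and let $s=\Delta/(2R)\le1/\sqrt2$. Then $\M^\circ$ is $(\epsilon,\delta')$-LDP on $R\Sph$ with the following values of $\delta'$.
\begin{itemize}
\item[(a)] If $\delta=0$, one can take
\[
\delta'=(e^\epsilon-1)\frac{v(s)}{1-2v(s)},\qquad\text{where } v(s)\le\tfrac12(1-s^2)^n .
\]
\item[(b)] For any $\tau\in(0,1)$ such that $\tilde\delta=2\pi\delta/(\tau^2s(e^\epsilon-1))$ is less than $1$, one can take
\[
\delta'=(e^\epsilon-1)\frac{\eta}{1-\eta},\qquad \eta=\big(1-(1-\tau)^2s^2(1-\tilde\delta^{1/n})\big)^n .
\]
\end{itemize}
\end{theorem}

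Let $\delta^\star=\delta^\star(d,s,\epsilon,\delta)$ be the least $\delta'$ that is valid for all such $\M$.

\begin{theorem}[Sharpness]\label{t2}
Let $0<s\le1/\sqrt2$.
\begin{itemize}
\item[(a)] If $\delta=0$, then
\[
\frac{v(s)}{1+v(s)(e^\epsilon+e^{-\epsilon}-2)}\le\frac{\delta^\star}{e^\epsilon-1}\le\frac{v(s)}{1-2v(s)} .
\]
\item[(b)] Fix $\epsilon$ and $s$. As $d\to\infty$ and $\delta\to0$ at arbitrary relative rates, with $\delta=0$ allowed,
\[
\ln\delta^\star=(1+o(1))\,n\ln\big(1-s^2(1-\delta^{1/n})\big).
\]
In particular, $\delta^\star=\delta^{s^2+o(1)}$ if also $\ln(1/\delta)=o(d)$.
\end{itemize}
Both lower bounds come from the Ternary-Sign mechanism.
\end{theorem}

Theorem \ref{t1} is also a limit on accuracy. Consider a one-round protocol for any task on $R\Sph$ whose loss is unchanged when the inputs and the answer are rotated together. Rotating all inputs by a common public $O$, and rotating the answer back, does not increase the worst-case risk. This remains true under attacks, as one sees by conditioning on $O$. Every worker now runs an $(\epsilon,\delta')$-LDP mechanism. So the protocol can do no better than one that hides each input entirely, with the same $\epsilon$.

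The rotation is needed, since a mechanism may release a noisy first coordinate. The restriction to a sphere is needed too, since it may release a noisy norm. Neither is needed for symmetric additive noise.

\begin{corollary}\label{cor}
Let $N$ have a spherically symmetric density. If $u\mapsto u+N$ is $(\epsilon,\delta)$-DP at sensitivity $\Delta$ on $\mathbb{R}^d$, then for every $\kappa\ge\sqrt2$ it is $(\epsilon,\delta')$-DP at sensitivity $\kappa\Delta$, with $\delta'$ as in Theorem \ref{t1} for $s=1/\kappa$.
\end{corollary}

\subsection{Error Analysis}

An interactive master can learn where the inputs point and then query that direction, so the reduction above does not apply to it. The same geometry still determines the error.

\begin{theorem}[Minimax Aggregation Error]\label{t3}
Under Assumption \ref{a2},
\[
c\min\Big\{R^2,\ \frac{d\sigma^2}{K}+\beta^2\sigma^2+\beta^2R^2\Big\}\le\mathcal E\le C\min\Big\{R^2,\ \frac{d\sigma^2}{K}+\beta^2\sigma^2\ln^2\frac e\beta+\beta^2R^2\Big\},
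\]
where the terms containing $\beta$ are zero if $b=0$. One round suffices for the upper bound.
\end{theorem}

For $R\le\Delta\sqrt\Lambda$ we have $\sigma=R/\epsilon$, and the sensitivity does not appear in the rate. For $\delta=0$, constant $\epsilon$, $R=\Delta\sqrt d$, $b=0$ and $K\ge d$, the error is of order $d^2\Delta^2/K$. Group privacy combined with \cite{duchirogers} gives only $d^{3/2}\Delta^2/K$.

The term $\beta^2\sigma^2$ is a product of the two costs. For example, let $R\le\Delta\sqrt\Lambda$ and $\beta\le\epsilon$, and let $K\to\infty$. Privacy alone then costs nothing, and robustness alone costs $O(\beta^2R^2)$. Together they cost $\Omega(\beta^2R^2/\epsilon^2)$. Our proof of this term uses the adversary's freedom to choose $\mathcal B$ during the execution, and we do not claim it for a set fixed independently of all coins. The theorem concerns one privacy budget, so it does not contradict the convergence bound of \cite{zhu}, where the budget is renewed at every iteration.

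\section{Numerical Example}

We evaluate Theorem \ref{t1}(a) at $d=368{,}000$, the size of the convolutional network in \cite{zhu}, and at $\epsilon=0.4$. Take any $(0.4,0)$-DP mechanism on a ball of diameter $100\Delta$. Group privacy gives $(40,0)$-LDP. Theorem \ref{t1} shows that the rotated mechanism is $(0.4,\,3\cdot10^{-9})$-LDP on the boundary sphere. For diameter $50\Delta$, the two guarantees are $(20,0)$ and $(0.4,\,3\cdot10^{-33})$.

\section{Conclusions}

After a random rotation, a mechanism that hides small Euclidean shifts also hides the direction of its input, up to a radius of order $\Delta\sqrt{\min\{d,\ln(1/\delta)\}}$. We found the exact exponent of this effect and the resulting aggregation rate. Below that radius, no calibration to sensitivity improves the order of the attack-free error of sign flipping. The logarithmic gap in the Byzantine term remains open, as does the size of that term for a fixed Byzantine set.

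\appendix

\section{Isoperimetric Lemmas}\label{iso}

Fix $0<s\le1/\sqrt2$ and let $\varphi=2\arcsin s\le\pi/2$. Let $U\sim\mu$, and let $U'$ be uniform on the cap of angular radius $\varphi$ around $U$. The pair is exchangeable, and $\|U-U'\|\le2s$. Put $P(A,B)=\Pr[U\in A,\,U'\in B]$.

\paragraph{Opposite caps.}
For unit vectors $u,u'$ at angle $\psi$, for $W\sim\mu$ and for $0<h<1$,
\begin{equation}\label{wedge}
\Gamma_\psi(h):=\Pr[\langle W,u\rangle>h,\ \langle W,u'\rangle<-h]=\frac1\pi\int_0^{\psi/2}\Big(1-\frac{h^2}{\sin^2x}\Big)_+^n dx .
\end{equation}
To see this, project $W$ onto a plane containing $u$ and $u'$. The projection has length $\rho$ with $\Pr[\rho>t]=(1-t^2)_+^n$. Its angle $\vartheta\in(-\pi,\pi]$ from $u-u'$ is uniform and independent of $\rho$. The event in \eqref{wedge} says that $|\vartheta|<\psi/2$ and $\rho\sin(\psi/2-|\vartheta|)>h$, which gives the formula.

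Since $v(h)=\Gamma_\pi(h)$, for $\tau\in(0,1)$ we get
\begin{equation}\label{vb}
\frac\tau\pi\Big(1-\frac{h^2}{\cos^2\tau}\Big)_+^n\le v(h)\le\frac12(1-h^2)^n .
\end{equation}
Let $\Psi=\angle(U,U')$ and define
\[
\Gamma(h)=\Pr[\langle U,e_1\rangle>h,\ \langle U',e_1\rangle<-h]=\E\,\Gamma_\Psi(h).
\]
This is positive for $h<s$. The density of $\Psi$ is nondecreasing on $[0,\varphi]$, so $\Pr[\Psi\ge2x]\ge1-2x/\varphi$. Average \eqref{wedge} over $\Psi$ and keep only $x\in[(1-\tau)\varphi/2,\varphi/2]$, where $\sin x\ge(1-\tau)s$. Using $\varphi\ge2s$, we obtain
\begin{equation}\label{gb}
\Gamma(h)\ge\frac{\tau^2s}{2\pi}\Big(1-\frac{h^2}{(1-\tau)^2s^2}\Big)_+^n .
\end{equation}

\paragraph{Reduction to caps.}
Let $V(a)$ be the measure of a cap of angular radius $a$. Its derivative is proportional to $\sin^{d-2}a$, which is log-concave, so $V$ is log-concave. For a pole $p\in\Sph$, define the escape probability
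\[
\omega(a,a')=\Pr[\angle(U',p)>a'\mid\angle(U,p)\le a].
\]
We use the Baernstein--Taylor inequality \cite{bt}. It states that, for bounded nondecreasing $f$, the integral $\int_A\int_D f(\langle u,u'\rangle)\,d\mu\,d\mu$ does not decrease when $A$ and $D$ are replaced by concentric caps of the same measures.

Let $A,B,G$ be a measurable partition of $\Sph$ with $\mu(A)=V(a)>0$ and $\mu(B)=1-V(a')$. Apply the inequality with $D=\Sph\setminus B$ and $f(x)=\one\{x\ge\cos\varphi\}$. Since $P(A,B)=\mu(A)-P(A,D)$, we get
\begin{equation}\label{caps}
P(A,B)\ge\mu(A)\,\omega(a,a'),\qquad \mu(G)=V(a')-V(a).
\end{equation}

\begin{lemma}\label{pole}
If $a,a_0\in(0,\pi)$ and $a'\le a_0'-|a-a_0|$, then $\omega(a,a')\ge\omega(a_0,a_0')$.
\end{lemma}

\begin{proof}
For $t\in(0,1)$, let $\theta_a=V^{-1}(tV(a))\le a$. By log-concavity,
\[
\frac{d\theta_a}{da}=\frac{(\ln V)'(a)}{(\ln V)'(\theta_a)}\in[0,1].
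\]
Given $(U,U')$, draw $t$ uniformly, and independently draw a uniform unit vector $W\perp U$. Put $p_a=U\cos\theta_a+W\sin\theta_a$. By rotation invariance, $\omega(a,a')=\Pr[\angle(U',p_a)>a']$, and likewise for $(a_0,a_0')$. Moreover, $\angle(p_a,p_{a_0})=|\theta_a-\theta_{a_0}|\le|a-a_0|$. By the triangle inequality, $\angle(U',p_{a_0})>a_0'$ implies $\angle(U',p_a)>a'$.
\end{proof}

The next lemma says that two large sets either leave a large gap between them or are joined by many close pairs.

\begin{lemma}\label{three}
Let $A,B,G$ be a measurable partition of $\Sph$.
\begin{itemize}
\item[(i)] For $0<h<s$,
\[
\min\{\mu(A),\mu(B)\}\le\frac{v(h)}{1-2v(h)}\,\mu(G)+\frac{v(h)}{\Gamma(h)}\,P(A,B).
\]
\item[(ii)] If $\mu(A)\le1/2$ and $d^{-1/2}<s$, then
\[
\|\E[U\one_A(U)]\|\le\frac{3}{\sqrt d}\,\mu(G)+\frac{P(A,B)}{2\Gamma(d^{-1/2})} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) By exchangeability we may assume $0<\mu(A)\le\mu(B)$, so that $a+a'\le\pi$. Let $a_0=\arccos h$ and $g=\pi-2a_0$.

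Suppose $a'\ge a+g$. Then $a\le a_0$, and log-concavity gives
\[
\frac{V(a')}{V(a)}\ge\frac{V(a+g)}{V(a)}\ge\frac{V(a_0+g)}{V(a_0)}=\frac{1-v(h)}{v(h)} .
\]
Hence the first term on the right of (i) is at least $\mu(A)$.

Otherwise $a'\le\min\{a+g,\pi-a\}=\pi-a_0-|a-a_0|$. Lemma \ref{pole} gives $\omega(a,a')\ge\omega(a_0,\pi-a_0)=\Gamma(h)/v(h)$. By \eqref{caps}, the second term is at least $\mu(A)$.

(ii) We may assume $0<a\le\pi/2$. Now let $g=d^{-1/2}$. Among sets of a given measure, a cap maximizes the integral of a linear function. Therefore
\[
\|\E[U\one_A(U)]\|\le\int_0^aV'(x)\cos x\,dx=\frac{V'(a)\sin a}{d-1}.
\]

Suppose $a'\ge a+g$. For $0\le x\le g$ we have $\sin(a+x)\ge\sin a\cos x$, so $V'(a+x)\ge V'(a)\cos^{d-2}g\ge V'(a)/2$. Thus $\mu(G)\ge V'(a)/(2\sqrt d)$. The first term suffices, because $2\sqrt d/(d-1)\le3/\sqrt d$.

Otherwise Lemma \ref{pole} gives $\omega(a,a')\ge\omega(\pi/2,\pi/2+g)\ge2\Gamma(g)$. By \eqref{caps}, the second term is at least $\mu(A)$, which bounds the left side.
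\end{proof}

\section{Proof of Theorem \ref{t1} and Corollary \ref{cor}}\label{pt1}

\begin{proof}[Proof of Theorem \ref{t1}]
Scale so that $R=1$. Let $q_y(u)$ be the density of $\M(u)$ at $y$ with respect to $\nu$. The privacy inequality for a pair $u,u'$ is equivalent to
\begin{equation}\label{hs}
\int\big(q_y(u)-e^\epsilon q_y(u')\big)_+d\nu(y)\le\delta .
\end{equation}
Put $\bar q_y=\E q_y(U)$ and $\delta_y=\E(q_y(U)-e^\epsilon q_y(U'))_+$. Then $\int\bar q_y\,d\nu=1$ and $\int\delta_y\,d\nu\le\delta$.

Fix $y$. For $t>0$, partition the sphere into
\[
A_t=\{q_y>t\},\qquad B_t=\{e^\epsilon q_y\le t\},\qquad G_t=\{q_y\le t<e^\epsilon q_y\}.
\]
By Tonelli's theorem,
\begin{equation}\label{layers}
\int_0^\infty\mu(G_t)\,dt=(e^\epsilon-1)\bar q_y,\qquad\int_0^\infty P(A_t,B_t)\,dt=\delta_y .
\end{equation}
For any $u,u'\in\Sph$, each of $Ou$ and $Ou'$ has law $\mu$. Hence
\[
\E\big(q_y(Ou)-e^\epsilon q_y(Ou')\big)_+=\int_0^\infty\Pr[Ou\in A_t,\ Ou'\in B_t]\,dt\le\int_0^\infty\min\{\mu(A_t),\mu(B_t)\}\,dt .
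\]
The integral of the left side over $y$ is the quantity in \eqref{hs} for $\M^\circ$. By Lemma \ref{three}(i) and \eqref{layers}, for every $h\in(0,s)$ it is at most
\begin{equation}\label{master}
v(h)\Big(\frac{e^\epsilon-1}{1-2v(h)}+\frac{\delta}{\Gamma(h)}\Big).
\end{equation}
For (a), let $h\uparrow s$ and use \eqref{vb}. For (b), take $h^2=(1-\tau)^2s^2(1-\tilde\delta^{1/n})$. Then \eqref{gb} gives $\delta/\Gamma(h)\le e^\epsilon-1$. So \eqref{master} is at most $(e^\epsilon-1)\cdot2v(h)/(1-2v(h))$, and $2v(h)\le\eta$ by \eqref{vb}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Two points at distance at most $\kappa\Delta$ lie on a sphere of radius $\kappa\Delta/2$. By translation invariance we may center it at the origin. Apply Theorem \ref{t1}, and post-process $(O,Ou+N)$ to $u+O^\top N$, which has the law of $u+N$.
\end{proof}

\section{Proof of Theorem \ref{t2}}

\begin{proof}
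Scale so that $R=1$, and consider \eqref{ternary} on inputs at angle $\psi$. The integrand in \eqref{hs} vanishes unless $\langle y,u\rangle>h$ and $\langle y,u'\rangle<-h$, where it equals $(e^\epsilon-1)/Z$. The integral is therefore $(e^\epsilon-1)\Gamma_\psi(h)/Z$. It is the same for the rotated mechanism, since rotations preserve angles.

Suppose $\hat\delta=\delta/(e^\epsilon-1)<1$, and choose $h^2=s^2(1-\hat\delta^{1/n})$. By \eqref{wedge}, $\Gamma_\psi(h)\le\hat\delta$ for all $\psi\le\varphi$. As $Z\ge1$, the mechanism is $(\epsilon,\delta)$-DP at sensitivity $2s$. Antipodal inputs give
\begin{equation}\label{low}
\delta^\star\ge(e^\epsilon-1)\,v(h)/Z .
\end{equation}
For $\delta=0$ we have $h=s$. Together with Theorem \ref{t1}(a), this proves (a).

For (b), let $\ell(\delta)=n(1-\delta^{1/n})$ and $f(x)=-\ln(1-x)$. We must show that $-\ln\delta^\star$ is asymptotic to $T=nf(s^2\ell(\delta)/n)$. Since $\ell(\delta)\ge\frac12\min\{n,\ln(1/\delta)\}$, both $\ell(\delta)$ and $T\ge s^2\ell(\delta)$ tend to infinity.

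On $(0,1]$, the function $\ell$ is $1$-Lipschitz in $\ln\delta$. So for fixed $\tau$, both $\ell(\tilde\delta)$ and $\ell(\hat\delta)$ equal $(1+o(1))\ell(\delta)$. This is trivially true if $\delta=0$. For small fixed $\tau$, Theorem \ref{t1}(b), \eqref{low} and \eqref{vb} give
\[
nf\Big(\frac{(1-\tau)^2s^2\ell(\tilde\delta)}{n}\Big)-O(1)\le-\ln\delta^\star\le nf\Big(\frac{s^2\ell(\hat\delta)}{n\cos^2\tau}\Big)+O(1).
\]
Finally, $f(\lambda x)/f(x)\to1$ as $\lambda\to1$, uniformly over $x\in(0,1/2]$. Divide by $T$, take the limit, and then let $\tau\downarrow0$.
\end{proof}

\section{Proof of Theorem \ref{t3}}

\subsection{An Information Bound}

\begin{lemma}\label{post}
Let Assumption \ref{a2} hold. Let $\M$ be $(\epsilon,\delta)$-DP at sensitivity $\Delta$ on a sphere $\theta+\rho\Sph$ with $0<\rho\le\Delta\sqrt\Lambda/8$. If $U\sim\mu$ and $Y=\M(\theta+\rho U)$, then
\[
\E\|\E[U\mid Y]\|^2\le C\epsilon^2/d .
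\]
\end{lemma}

\begin{proof}
Let $s=(2+\Lambda/16)^{-1/2}$. Then $s\le1/\sqrt2$ and $2s\rho\le\Delta$, so the notation of Appendices \ref{iso} and \ref{pt1} applies to $u\mapsto\M(\theta+\rho u)$. For $d\ge32$ we have $4/(ds^2)\le1/2$. Thus \eqref{gb} with $\tau=1/2$ gives
\[
\Gamma:=\Gamma(d^{-1/2})\ge\frac{s}{8\pi}e^{-4/s^2}\ge ce^{-\Lambda/2},\qquad\text{so}\qquad\frac\delta\Gamma\le C\sqrt\delta\le\frac{C\epsilon^2}{d}.
\]
Fix $y$ and let $m$ be a median of $q_y(U)$. Since $\E U=0$,
\[
\E[Uq_y(U)]=\int_m^\infty\E[U\one_{A_t}(U)]\,dt-\int_0^m\E[U\one_{B_{te^\epsilon}}(U)]\,dt .
\]
Every set in these integrals has measure at most $1/2$. Apply Lemma \ref{three}(ii) to the pairs $(A_t,B_t)$ and $(B_{te^\epsilon},A_{te^\epsilon})$. By \eqref{layers},
\[
\|\E[Uq_y(U)]\|\le(1+e^{-\epsilon})\Big(\frac{3(e^\epsilon-1)}{\sqrt d}\bar q_y+\frac{\delta_y}{2\Gamma}\Big)\le\alpha\bar q_y+\frac{\delta_y}\Gamma,\qquad\alpha=\frac{6\sinh\epsilon}{\sqrt d}.
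\]
For $\bar q_y>0$, put $x=\|\E[U\mid Y=y]\|$ and $z=\delta_y/(\Gamma\bar q_y)$. Then $x\le1$ and $x\le\alpha+z$. Hence $x^2\le\alpha x+z$, which gives $x^2\le\alpha^2+2z$. Integrating against $\bar q_y\,d\nu$ yields the bound $\alpha^2+2\delta/\Gamma\le C\epsilon^2/d$.
\end{proof}

We turn this into a bound on Fisher information, following the approach of \cite{bco} for LDP. Let $\phi_\rho$ be the density proportional to $(1-\|x\|^2/\rho^2)_+^d$. If $\xi\sim\phi_\rho$, then $T=\|\xi\|^2/\rho^2$ has the $\mathrm{Beta}(d/2,d+1)$ law. Therefore, for $d\ge32$,
\begin{equation}\label{bump}
\E\|\nabla\ln\phi_\rho(\xi)\|^2\le\frac{4d^2}{\rho^2}\E(1-T)^{-2}=\frac{4d^2}{\rho^2}\cdot\frac{\frac{3d}2(\frac{3d}2-1)}{d(d-1)}\le\frac{10d^2}{\rho^2}.
\end{equation}

From now on let $\rho=\epsilon\sigma/20=\min\{R,\Delta\sqrt\Lambda\}/20$. Apply a private mechanism on the ball of radius $R$ to $\theta+\xi$, where $\|\theta\|\le R/2$ and $\xi\sim\phi_\rho$. The output density $\int q_y(u)\phi_\rho(u-\theta)\,du$ is continuously differentiable in $\theta$ for almost every $y$. Its score is $-\E[\nabla\ln\phi_\rho(\xi)\mid Y]$.

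The vector $\nabla\ln\phi_\rho(\xi)$ is a function of $\|\xi\|$ times the independent uniform direction $\xi/\|\xi\|$. Condition also on $\|\xi\|$, and use Jensen's inequality, Lemma \ref{post} and \eqref{bump}. The trace of the Fisher information then satisfies
\begin{equation}\label{fisher}
\E\big\|\E[\nabla\ln\phi_\rho(\xi)\mid Y]\big\|^2\le J:=\frac{C_1d\epsilon^2}{\rho^2}=\frac{400\,C_1d}{\sigma^2}
\end{equation}
for an absolute constant $C_1$.

\subsection{Lower Bound}

Fix a private protocol, and let $\mathcal E_0$ be its worst-case mean squared error. We prove one bound for each term.

\paragraph{Step 1: privacy alone.}
Let there be no attack, and let $u_k=\theta+\xi_k$ with independent $\xi_k\sim\phi_\rho$. Put $S_k=-\nabla\ln\phi_\rho(\xi_k)$. For fixed $\theta$, the score of the transcript $Y$ is $\sum_k\E[S_k\mid Y]$.

The density of $Y$ given the inputs is a product of factors, each involving at most one input. So the $\xi_k$ remain independent given $Y$, and for $k\ne l$,
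\[
\E\big\langle\E[S_k\mid Y],\E[S_l\mid Y]\big\rangle=\E\langle S_k,S_l\rangle=0 .
\]
With the other inputs averaged out, the map from $u_k$ to $Y$ is a mixture of private mechanisms, hence private. By \eqref{fisher}, the Fisher information of $Y$ has trace at most $KJ$.

The van Trees inequality \cite{gl} states that $\E\|\hat u-\theta\|^2\ge d^2/(J_1+J_0)$ whenever the model's Fisher information has trace at most $J_1$, and the prior has a compactly supported $C^1$ density whose Fisher information has trace $J_0$. With the prior $\phi_{R/2}$ and \eqref{bump}, it gives
\[
\E\|\hat u-\theta\|^2\ge X:=\frac{d^2}{KJ+40d^2/R^2}.
\]
On the other hand, $\E\|\bar u_{\mathcal R}-\theta\|^2\le\rho^2/K$. For $d\ge8C_1$,
\[
\frac{\rho^2}{KX}=\frac{C_1\epsilon^2}{d}+\frac{40\rho^2}{KR^2}\le\frac18+\frac1{10}<\frac14 .
\]
The triangle inequality in $L^2$ now gives
\begin{equation}\label{s1}
\mathcal E_0\ge X/4\ge c\min\{R^2,d\sigma^2/K\}.
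\end{equation}
This completes the case $b=0$. Assume $b\ge1$ below.

\paragraph{Step 2: robustness alone.}
Give $b$ workers the input $Re_1$ and the others the input $0$. The adversary may do nothing, or it may take over these $b$ workers and let them follow the protocol. The transcript has the same law in both cases, while $\bar u_{\mathcal R}$ is $\beta Re_1$ in the first and $0$ in the second. Hence
\begin{equation}\label{s2}
\mathcal E_0\ge\beta^2R^2/4 .
\end{equation}

\paragraph{Step 3: the product term.}
Let $w=\min\{R/2,c_1\beta\sigma\}$ for a small absolute constant $c_1$. Let $\theta$ be uniform on the cube $[-w/\sqrt d,w/\sqrt d]^d$, and let $u_k=\theta+\xi_k$ as before. We build an attack that makes the transcript independent of $\theta$. It is an online form of the coupling attacks used for non-interactive protocols \cite{asz}.

\emph{The target law.}
Let $P_*$ be the law of the unattacked transcript when worker $k$ has input $\theta_k+\xi_k$, where the $\theta_k$ are independent copies of $\theta$. Let $P^k_\theta$ be this law given $\theta_k=\theta$. Write $p_*$ and $p_\theta^k$ for the densities, so that $p_*=\E_\theta p^k_\theta$. In particular, $P^k_\theta\ll P_*$ for almost every $\theta$. Put $H_k(\theta)^2=\int\big(\sqrt{p^k_\theta}-\sqrt{p_*}\big)^2d\nu$.

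The Poincar\'e inequality on the cube states that $\mathrm{Var}\,F(\theta)\le\frac{4w^2}{\pi^2d}\E\|\nabla F(\theta)\|^2$. Also, $\int\|\nabla_\theta\sqrt{p_\theta^k}\|^2d\nu\le J/4$ by \eqref{fisher}. By the convexity of the squared Hellinger distance,
\begin{equation}\label{hell}
\E_\theta H_k(\theta)^2\le2\int\mathrm{Var}_\theta\sqrt{p_\theta^k}\,d\nu\le\frac{2w^2J}{\pi^2d}\le\frac{Cw^2}{\sigma^2}.
\end{equation}
If the density has zeros, apply the Poincar\'e inequality to $\sqrt{p_\theta^k+t}$ and let $t\downarrow0$.

\emph{The attack.}
Fix $\theta$, and ignore the budget $b$ for now. When worker $k$ is to speak, let $f_\theta(m)$ and $f_*(m)$ be the densities of its next message under $P_\theta^k$ and $P_*$, given the transcript so far. Let $L_k$ be the product of the ratios $f_\theta/f_*$ over its past messages. Let $L_k^*\ge1$ be the running maximum of $L_k$, and put $z_k=L_k/L_k^*$.

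If worker $k$ is regular and proposes $m$, the adversary lets $m$ pass with probability
\[
\min\{1,\ f_*(m)/(z_kf_\theta(m))\},
\]
and otherwise takes the worker over. A worker taken over, at this step or earlier, sends a message with density proportional to $(f_*-z_kf_\theta)_+$.

We claim that the following hold after every step.
\begin{itemize}
\item The transcript so far has its law under $P_*$.
\item Given the transcript, worker $k$ is regular with probability $z_k$.
\item Given the transcript and that worker $k$ is regular, $u_k$ has its posterior law under $P^k_\theta$.
\end{itemize}
They hold initially. Each step depends only on the transcript and on the speaker's input and status. So the pairs (input, status) of different workers remain conditionally independent, and only the speaker's posterior changes. The passing probability does not depend on $u_k$, which preserves the third property.

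By induction, a message $m$ is proposed by a regular worker and passed with density $\min\{z_kf_\theta(m),f_*(m)\}$. The remaining probability is $\int(f_*-z_kf_\theta)_+$, and the adversary spreads it with density $(f_*-z_kf_\theta)_+$. The total density is $f_*$. Given $m$, the worker is regular with probability $\min\{1,z_kf_\theta(m)/f_*(m)\}$, which is the updated value of $L_k/L^*_k$. This proves the claim.

\emph{The number of Byzantine workers.}
Under $P_*$, the process $L_k$ is a martingale with final value $dP_\theta^k/dP_*$. Hence $(\sqrt{L_k}-1)^2$ is a submartingale with final mean $H_k^2$. From here on, $L_k$ and $L_k^*$ denote final values. Doob's maximal inequality gives
\[
\E\big[\sqrt{L_k^*}-1\big]\le\int_0^\infty\min\{1,H_k^2/x^2\}\,dx=2H_k .
\]
Since $L_k^*\ge1$, we have $1-L_k/L_k^*\le2(\sqrt{L_k^*}-\sqrt{L_k})$. Also $\E|1-\sqrt{L_k}|\le H_k$. So worker $k$ is taken over with probability at most $6H_k$. By \eqref{hell}, $\E|\mathcal B|\le CKw/\sigma\le b/4$ if $c_1$ is small enough.

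The actual adversary follows this attack until it would exceed its budget, and then takes over no further worker. The two executions coincide with probability at least $3/4$.

\emph{The error.}
In the execution without a budget, $\hat u$ is independent of $\theta$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so
\[
\Pr[\|\hat u-\theta\|\le w/4]\le(\sqrt{2\pi e}/8)^d\le1/4 .
\]
By Markov's inequality, $\|\frac1K\sum_k\xi_k\|\le2\rho/\sqrt K$ with probability at least $3/4$. Removing at most $b$ of the $\xi_k$ changes their mean by at most $2\beta\rho$, and any such mean has norm at most $\rho$. Thus, with probability at least $1/4$, the actual error is at least $w/4-\min\{\rho,2\rho/\sqrt K+2\beta\rho\}$. It follows that
\[
w/4\le2\sqrt{\mathcal E_0}+\min\{\rho,\ 2\rho/\sqrt K+2\beta\rho\}\le C\sqrt{\mathcal E_0},
\]
where the last step uses $\rho\le\min\{R,\sigma\}$, \eqref{s1} and \eqref{s2}. Hence $\mathcal E_0\ge c\min\{R^2,\beta^2\sigma^2\}$. Together with \eqref{s1} and \eqref{s2}, this proves the lower bound. \qed

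\subsection{Upper Bound}

The output $0$ has squared error at most $R^2$. For the other bound, use the unbiased mechanisms of Section \ref{mech} and the rule of Section \ref{agg}. The vectors $N_k=Y_k-u_k$ are independent and centered. For every unit vector $x$,
\begin{equation}\label{mgf}
\E e^{\lambda\langle x,N_k\rangle}\le e^{C\lambda^2\sigma^2}\qquad\text{for }|\lambda|\le\sqrt d/(2\sigma).
\end{equation}
For the first mechanism, this follows from $|\langle x,Y_k\rangle|\le C\sigma|\langle x,g\rangle|$. For the second, the noise is Gaussian. For the third, the moment generating function equals $(1-\lambda^2\Delta^2/\epsilon^2)^{-(d+1)/2}$. In particular, $\E\|\frac1K\sum_kN_k\|^2\le Cd\sigma^2/K$, which settles $b=0$.

For $b\ge1$, let $\Xi=\max_{|S|\le2b}\|\sum_{k\in S}N_k\|$ and $D=d+b\ln(e/\beta)$. Take $\lambda=\sqrt{1+d/b}/(4\sigma)$, which \eqref{mgf} allows. Summing over all sets $S$, and over a $\frac12$-net of $\Sph$ with at most $5^d$ points, gives $\E e^{\lambda\Xi/2}\le e^{CD}$. Therefore
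\[
\E\,\Xi^2\le CD^2/\lambda^2\le C\sigma^2\big(bd+b^2\ln^2(e/\beta)\big).
\]
The regular workers include a candidate for $H$, so the minimized quantity is at most $\Xi+bR$. Hence $\|\sum_{k\in H\cap\mathcal B}Y'_k\|\le\Xi+bR$. At most $2b$ workers lie outside $H\cap\mathcal R$, and their vectors $Y_k$ sum to a vector of norm at most $\Xi+2bR$. Finally, $\bar u_{\mathcal R}$ is within $2\beta R$ of $\frac1K\sum_ku_k$. Altogether,
\[
\|\hat u-\bar u_{\mathcal R}\|\le\Big\|\frac1K\sum_kN_k\Big\|+\frac{2\Xi}K+5\beta R .
\]
Squaring, taking expectations and using $b\le K$ gives the upper bound. \qed

\end{document}
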